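# Nonparametric Clustering without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efimov, Adamyan and Spokoiny proposed to define clusters by the gaps between them and to recover these gaps adaptively in any dimension. Their procedure needs a sample that is exponential in the intrinsic dimension. We show that the problem itself does not. The data density is an unknown, well-spread log-concave density times a piecewise Lipschitz factor which jumps by at least $\varepsilon$ between neighboring clusters. The number and the shapes of the clusters are unknown, the clusters may touch, and no low-dimensional structure is assumed. For every fixed contrast $\varepsilon>0$ and every fixed accuracy, we recover the clusters with sample size and running time polynomial in the dimension $p$. The method rests on a new test of "no gap": a smooth velocity field can move mass inside a cluster but cannot carry it across an edge, however faint. A lower bound shows that the sample complexity is $p^{(1/\varepsilon)^{\Theta(1)}}$.

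*AMS Subject Classification:* Primary 62H30. Secondary 62G10.

## 1 Introduction

A nonparametric clustering method should need neither the number of clusters nor their shapes, and it should notice faint gaps. Efimov, Adamyan and Spokoiny [11] pursued this program with Adaptive Weights Clustering (AWC). They encode a clustering by weights $w_{ij}$, computed from a test of "no gap" that compares the intersection of two balls with their union. Their model problem is a uniform density lowered by the factor $1-\varepsilon$ on a hole that splits the support. Under a geometric condition on the two balls, the hole is found when $n\varepsilon^2\ge C\log n$.

AWC was also meant for very large $p$. Besold and Spokoiny [4] observed that the relative volume of the intersection decays exponentially in $p$, and they developed the theory for data near a low-dimensional manifold. We ask whether the program can be carried out when the data fill all $p$ dimensions.

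The existing approaches leave this open. *Density-based* and *graph-based* methods allow general shapes, but their guarantees are exponential in the ambient or intrinsic dimension [2, 9]. *Spectral* methods [16] need a bottleneck, and a hole of small depth does not create one. *Moment methods* run in polynomial time in special models. The closest result, by Cao and Vempala [7], finds an empty flat slab in an affine image of a product of symmetric log-concave laws, with a much better dependence on the accuracy than ours. *Polynomial regression* learns sets of general shape and bounded surface area, from labels [13] or from a truncated sample [14], when the background law is Gaussian. Here the background is nonparametric, there are no labels, and the gap is neither flat nor empty.

The contributions of this paper are the following.

1. We give a test of "no gap" based on flows, and a procedure with one tuning parameter that turns it into a matrix of weights.
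2. We prove that the whole procedure recovers clusters of general shape, at any fixed contrast, from polynomially many observations in polynomial time (Theorem 3.3). It creates no artificial clusters, even for a non-constant density whose support has a boundary (Theorem 3.1).
3. We prove that the degree of the polynomial must grow as a power of $1/\varepsilon$ (Theorem 3.2). Thus the optimal sensitivity in high dimension is governed by $\log p/\log n$.
4. As a tool, we prove a dimension-free polynomial approximation theorem for a class of non-product log-concave measures (Lemma 5.1).

Section 2 describes the model and the procedure, and Section 3 states the results. Section 4 gives examples. The proofs are in Section 5, with two technical points left to the Appendix.

## 2 Nonparametric Clustering using Flows

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with law $P=\rho\,\mu$. The *background* $\mu$ is a probability measure with a log-concave density, and $V$ is the interior of its support. For $y\in\mathbb R^p$ and $s>0$, let $\mu_{y,s}$ be the probability measure proportional to $e^{-|x-y|^2/(2s)}\mu(dx)$. We assume that no Gaussian window has a large spread:

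**(C0)** $\operatorname{Cov}(\mu_{y,s})\preceq I$ for all $y$ and $s$.

This fixes the unit of length. It holds, for instance, for the uniform law on $[-1,1]^p$ and for the standard Gaussian law restricted to any convex set.

The *clusters* $V_1,\dots,V_M$ form a Borel partition of $V$. A hole counts as one of them. Let $b(x)$ be the second smallest of the numbers $\operatorname{dist}(x,V_m)$, with $b\equiv\infty$ if $M=1$. On $V$, this 1-Lipschitz function is the distance to the nearest other cluster.

Fix $A\ge2$ and $\varepsilon,\ell,\delta\in(0,1]$. The class $\mathcal F(A,\varepsilon,\ell,\delta)$ consists of the models with $M\le A$ that satisfy (C0) and the following conditions.

**(C1)** *Intensity.* $1/A\le\rho\le A$, and $\rho$ is $A$-Lipschitz on each $V_m$.

**(C2)** *Contrast.* If $x,x'$ lie in different clusters and $|x-x'|\le1/A$, then $|\rho(x)-\rho(x')|\ge\varepsilon$.

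**(C3)** *Surface area.* $\mu(b\le r)\le Ar$ for all $r>0$.

**(C4)** *Connected cores.* There are sets $U_m\subset V_m\cap\{b\ge\ell\}$ with $P(\bigcup_mU_m)\ge1-\delta$ such that, for all smooth $\phi$,
$$\inf_c\int_{U_m}(\phi-c)^2d\mu\le A\int_{U_m}|\nabla\phi|^2d\mu .$$

The procedure knows neither $\mu$, nor $\rho$, nor $M$. Put $w^*_{ij}=1$ if $X_i$ and $X_j$ lie in the same cluster, and $w^*_{ij}=0$ otherwise. The error of a matrix $W$ with entries in $[0,1]$ is
$$e(W)=\frac1{n^2}\sum_{i,j}|w_{ij}-w^*_{ij}| .$$
Up to normalization this is the general error of [11], that is, one minus the Rand index.

### 2.1 Flux: a test of "no gap"

We start with a heuristic. Move a density $f$ along a velocity field $F$. Call $F$ gentle if both $\nabla F$ and the compression $\operatorname{div}(fF)/f$ are square integrable.

At an edge between two clusters, the first condition makes the normal component of $F$ continuous. The second does the same for $fF$. Since $f$ jumps, the normal component vanishes, whatever the size of the jump. Inside a cluster, gentle fields can redistribute mass freely; in fixed dimension this is the inequality of Nečas [15]. So the functions conserved by all gentle fields should be exactly those that are constant on each cluster.

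We now define an empirical version. Fix a bandwidth $h$ and a degree $k$, and let $\mathcal P_k$ be the polynomials on $\mathbb R^p$ of degree at most $k$. Draw independent $\xi_i\sim\mathcal N(0,I)$ and put $Y_i=X_i+h\xi_i$. Write $\langle v,v'\rangle_n=n^{-1}\sum_i\langle v_i,v_i'\rangle$, with norm $\|\cdot\|_n$. Let $\Pi_X$ and $\Pi_Y$ be the orthogonal projections of $\mathbb R^n$ onto the vectors $(g(X_i))_i$ and $(g(Y_i))_i$, respectively, with $g\in\mathcal P_k$.

For a field $F\in\mathcal P_k^p$, let $Z_F\in\mathbb R^n$ have entries $\langle F(X_i),\xi_i\rangle/h$. The *cost* of $F$ is
$$\widehat N(F)=\|F(X)\|_n^2+h^{-2}\|(I-\Pi_Y)F(X)\|_n^2+\|\Pi_YZ_F\|_n^2 ,$$
where $\Pi_Y$ acts on each coordinate. The second term measures the roughness of $F$. The third measures its compression, by the identity behind denoising score matching [19].

For a vector of labels $v\in\mathbb R^n$, define the *flux* and the test statistic by
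$$\widehat\Phi(v)=\sup\bigl\{\langle v,\Pi_YZ_F\rangle_n:\ F\in\mathcal P_k^p,\ \widehat N(F)\le1\bigr\},$$
$$T(v)=\widehat\Phi(v)^2+\|(I-\Pi_X)v\|_n^2+\|(I-\Pi_Y)v\|_n^2 .$$
A small value of $T(v)$ indicates that $v$ changes only across gaps. The flux is a Hilbert seminorm with $\widehat\Phi(v)\le\|v\|_n$. Hence $T(v)=v^\top\mathbb Tv/n$ for a matrix $\mathbb T\succeq0$. For a matrix $W$ put $T(W)=\operatorname{tr}(\mathbb TW)/n$.

### 2.2 The procedure

**Bandwidth and degree.** Given the tuning parameter $\lambda\ge2$, set
$$h=\lambda^{-6},\qquad k=\lceil\lambda^{60}\rceil .$$

**Weights.** Let $S(W)=n^{-2}\sum_{i,j}w_{ij}$. The output $\widehat W$ minimizes
$$S(W)+\lambda T(W)\qquad\text{subject to}\quad W\succeq0,\quad w_{ii}=1,\quad w_{ij}\ge0, \tag{2.1}$$
up to an additive error $1/\lambda$. The sum of weights rewards cuts, and $T$ penalizes cuts that do not follow a gap. The sum of weights is used for tuning in [11]. Semidefinite relaxations of block matrices are standard [17].

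**Partition.** If a partition is wanted, threshold $\widehat W$ at $1/2$ and apply the pivot algorithm of [1], which is a 3-approximation for correlation clustering. The expected error is then at most $8e(\widehat W)$.

### 2.3 Algorithm complexity

The matrix $\mathbb T$ is computed by linear algebra in dimensions $n$ and $p\dim\mathcal P_k\le(p+1)^{k+1}$. Problem (2.1) is a semidefinite program of size $n$. For fixed $\lambda$, the number of arithmetic operations is polynomial in $n$ and $p$.

## 3 Properties of the procedure

Below, $C$ and $c$ denote positive absolute constants.

### 3.1 Propagation for a non-constant density

**Theorem 3.1.** *Let $\mu$ satisfy (C0), and let $\rho$ be $A$-Lipschitz with $1/A\le\rho\le A$. If $\lambda\ge(A/\delta)^C$ and $n\ge(Cp)^{3k}$, then*
$$\mathbb E\,\frac1{n^2}\sum_{i,j}(1-\widehat w_{ij})\le12\delta .$$

The statement concerns the final output on the whole sample. No smoothness is required of the background density or of the boundary of its support.

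### 3.2 Separation with a hole or an edge

We begin with the lower bound. The absolute constant $A_0$ is fixed in Section 4.

**Theorem 3.2.** *Let $\varepsilon\le1/18$, $j=\lfloor(18\varepsilon)^{-2/3}\rfloor$ and $d=\lfloor(p-1)/j\rfloor$. Suppose that*
$$2\le n\le(2d)^{j/2}/40 .$$
*Then, for every $\delta\in(0,1]$, every procedure has $\mathbb E\,e(\widehat W)\ge1/20$ for some model in $\mathcal F(A_0,\varepsilon,\delta/10,\delta)$. The background can be taken uniform on the cube.*

The main result shows that a power of $p$ is always enough.

**Theorem 3.3.** *Put $B=A/(\varepsilon\ell\delta)$. If $\lambda\ge B^C$ and $n\ge(Cp)^{3k}$, then for every $p$ and every model in $\mathcal F(A,\varepsilon,\ell,\delta)$,*
$$\mathbb E\,e(\widehat W)\le12\delta .$$
*In particular, $(2p)^{B^{O(1)}}$ observations and operations suffice.*

Take $\delta=1/300$. Let $n^*(p,\varepsilon)$ be the smallest $n\ge2$ for which the minimax risk over $\mathcal F(A_0,\varepsilon,\delta/10,\delta)$ is below $1/20$. For $\varepsilon\le1/18$, the two theorems give
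$$c\,\varepsilon^{-2/3}\le\liminf_{p\to\infty}\frac{\log n^*(p,\varepsilon)}{\log p}\le\limsup_{p\to\infty}\frac{\log n^*(p,\varepsilon)}{\log p}\le\varepsilon^{-C}.$$

## 4 Examples

**Backgrounds.** By the Brascamp–Lieb inequality [6], (C0) holds if $\mu$ has a log-concave density with respect to $\mathcal N(0,I)$. It holds for every log-concave law whose support has diameter at most 2. It is also preserved by products and by rigid motions.

**A curved hole.** Write $x=(x_1,x')$. Let $\mu$ be the product of the uniform law on $[-1,1]$ and any background $\mu'$ satisfying (C0). Let $q$ be *any* 1-Lipschitz function of $x'$ with $|q|\le1/4$. For $\varepsilon\le1/2$ put
$$G=\{|x_1-q(x')|\le1/4\},\qquad \rho_q=\frac{1-\varepsilon\mathbf 1_G}{1-\varepsilon/4}. \tag{4.1}$$
The clusters are $G$ and its two sides. This is the hole model of [11], with a shape that may depend on all coordinates.

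We check the conditions with $\ell=\delta/10$. The function $z=x_1-q(x')$ is $\sqrt2$-Lipschitz. So the two sides are more than $1/3$ apart, and $b\ge\bigl||z|-1/4\bigr|/\sqrt2$. This gives (C1)–(C3) with $A=3$.

As cores take the three parts of $\{||z|-1/4|\ge2\ell\}$. They miss $P$-mass at most $5\ell$. Each has the form $\{\alpha(x')\le x_1\le\beta(x')\}$, with 1-Lipschitz $\alpha,\beta$ and $1/10\le\beta-\alpha\le2$. The 3-Lipschitz map $(t,x')\mapsto(\alpha+t(\beta-\alpha),x')$ sends $\mathrm{Unif}[0,1]\otimes\mu'$ to a measure on the core whose $\mu$-density lies in $[1,20]$. The Poincaré inequality of Lemma 5.1 now gives (C4) with an absolute constant $A_0\ge8$.

## 5 Proofs

We write $a\lesssim a'$ if $a\le B^Ca'$. The exponent in the condition $\lambda\ge B^C$ is chosen last, so that each quantity shown to be $\lesssim\lambda^{-1/6}$ is at most $\delta/4$. Note that $k^{-1/2}\le h^5$. We discard the cores with $P(U_m)<\delta/A$. The remaining ones have total mass at least $1-2\delta$.

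Let $X\sim P$ and $\xi\sim\mathcal N(0,I)$ be independent, and let $Y=X+h\xi$. The symbol $\|\cdot\|$ is the $L^2$ norm, with the Euclidean norm for vectors and the Frobenius norm for matrices. Replacing $P$ by $\mu$ changes such norms by a factor at most $\sqrt A$, and we do so freely inside $\lesssim$.

Write $\mu_s=\mu*\mathcal N(0,sI)=e^{-\Lambda_s}dy$ and $Q\phi(y)=\int\phi\,d\mu_{y,h^2}$. The Brascamp–Lieb inequality [6] and direct differentiation give
$$\operatorname{Var}_{\mu_{y,s}}\phi\le s\int|\nabla\phi|^2d\mu_{y,s},\qquad \nabla^2\Lambda_s(y)=\frac Is-\frac{\operatorname{Cov}(\mu_{y,s})}{s^2}\succeq0 . \tag{5.1}$$
The conditional law of $X$ given $Y=y$ is at most $A^2\mu_{y,h^2}$, so its covariance is at most $A^2h^2I$. Under either $P$ or $\mu$,
$$\nabla_y\,\mathbb E[\Theta(X,y)\mid Y=y]=\mathbb E[\nabla_y\Theta\mid Y=y]+h^{-2}\operatorname{Cov}(\Theta,X\mid Y=y). \tag{5.2}$$
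By (5.1), (5.2) and Cauchy–Schwarz, $Q$ does not increase Lipschitz constants, and
$$\|\phi(X)-Q\phi(Y)\|\lesssim h\|\nabla\phi\|,\qquad\|\nabla Q\phi\|\lesssim h^{-1}\|\phi(X)-Q\phi(Y)\| . \tag{5.3}$$
Both bounds also hold with $\mathbb E[\phi(X)\mid Y]$ in place of $Q\phi$. The Appendix justifies the differentiations and the integrations by parts against $\mu_s$ used below.

For a square integrable field $F$, put $Z_F=\langle F(X),\xi\rangle/h$ and $\bar F(Y)=\mathbb E[F(X)\mid Y]$. Its population cost is
$$N(F)=\|F\|^2+h^{-2}\|F(X)-\bar F(Y)\|^2+\|\mathbb E[Z_F\mid Y]\|^2\le3h^{-2}\|F\|^2 .$$

### Polynomial approximation

The first lemma is the only place where (C0) is used. For the Gaussian law it is classical. Bizeul and Klartag [5] showed that rates of this kind govern the learning of Lipschitz functions under log-concave laws. The identities (5.5) and the monotonicity of the Rayleigh quotient are due to Klartag and Putterman [12]. Comparing a monotone frequency with an order of vanishing is an idea from unique continuation [18].

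**Lemma 5.1.** *Let $\mu$ satisfy (C0), and let $\nu$ be $\mu$ or $\mu_{s_0}$ with $s_0\le1$. If $\phi$ and its weak gradient lie in $L^2(\nu)$, then for every $k\ge1$,*
$$\operatorname{Var}_\nu\phi\le8\int|\nabla\phi|^2d\nu,\qquad\min_{g\in\mathcal P_k}\int(\phi-g)^2d\nu\le Ck^{-1/2}\int|\nabla\phi|^2d\nu .$$

*Proof.* In this proof $X\sim\nu$, $\nu_s=\nu*\mathcal N(0,sI)=e^{-\Lambda}dy$ and $Q_sg(y)=\mathbb E[g(X)\mid X+\sqrt s\,\xi=y]$. By (5.1) and (C0),
$$\nabla^2\Lambda\succeq\kappa(s)I,\qquad\kappa(s)=(s-2)_+/s^2 .$$
By (C0), the log-Laplace transform of $\mu_{0,s}$ has Hessian at most $I$. Letting $s\to\infty$ shows that $\mu$, and hence $\nu$, has sub-Gaussian tails.

Let $k\ge0$. Let $g\ne0$ have polynomial growth and be orthogonal to $\mathcal P_k$ in $L^2(\nu)$. Put $u=Q_sg$ and $a(s)=\int u^2d\nu_s$. We have $a(s)>0$, because Gaussian convolution is injective. We claim that
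$$a(s)\le e^{-(k+1)s/6}\|g\|^2,\qquad0<s\le2 . \tag{5.4}$$

*Step 1: a monotone frequency.* The heat equation gives $\partial_su=\square u$, where $\square=\frac12\Delta-\langle\nabla\Lambda,\nabla\rangle$. It also gives $\frac d{ds}\int\Theta\,d\nu_s=\int(\partial_s-\square)\Theta\,d\nu_s$. Apply this to $\Theta=u^2$ and $\Theta=|\nabla u|^2$. With $E(s)=\int|\nabla u|^2d\nu_s$ we get
$$a'=-E,\qquad E'=-\int\bigl(|\nabla^2u|^2+2\nabla^2\Lambda(\nabla u,\nabla u)\bigr)d\nu_s . \tag{5.5}$$
Bochner's identity and Cauchy–Schwarz give
$$\int\bigl(|\nabla^2u|^2+\nabla^2\Lambda(\nabla u,\nabla u)\bigr)d\nu_s=\int\bigl(\Delta u-\langle\nabla\Lambda,\nabla u\rangle\bigr)^2d\nu_s\ge E^2/a .$$
Hence $R=E/a=-(\log a)'$ satisfies $R'\le-\kappa R$. So $R$ is non-increasing, and $se^{2/s}R(s)$ is non-increasing on $[2,\infty)$. If $\gamma$ is the limit of the latter function, then $a(s)=s^{-\gamma+o(1)}$ as $s\to\infty$.

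*Step 2: the limit.* Put $t=s^{-1/2}$ and $K_t(x,\xi)=\exp(t\langle\xi,x\rangle-t^2|x|^2/2)$. Then
$$a(s)=\mathbb E_\xi\frac{\bigl(\int gK_t\,d\nu\bigr)^2}{\int K_t\,d\nu}.$$
By Jensen's inequality, the reciprocal of the denominator is bounded in $L^2(\xi)$ for $t\le1$. The Taylor coefficients of $K_t$ in $t$, up to order $k$, belong to $\mathcal P_k$ as functions of $x$. They therefore integrate to zero against $g$. Moreover, for $t\le1$,
$$\|\partial_t^{k+1}K_t(x,\cdot)\|_{L^4(\xi)}\le C_k(1+|x|)^{2k+2}e^{3t^2|x|^2/2},$$
and this is integrable against $|g|\,d\nu$ for small $t$. Thus $a(s)=O(s^{-k-1})$. The constant may depend on $p$, $k$, $\nu$ and $g$, but the conclusion $\gamma\ge k+1$ does not.

For $s\le2$ we obtain $R(s)\ge R(2)\ge(k+1)/(2e)$. Since $a\le\|g\|^2$, this proves (5.4).

*Step 3: approximation.* By truncation we may take $\phi$ bounded and centered. Use (5.1), and (5.4) with $k=0$ and $s=2$. This gives $\|\phi\|^2\le e^{-1/3}\|\phi\|^2+2\|\nabla\phi\|^2$, which proves the first assertion.

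Now let $g$ be $\phi$ minus its projection onto $\mathcal P_k$. Conditioning on $X+\sqrt s\,\xi$ gives
$$\|g\|^2=\int\phi g\,d\nu\le\bigl(e^{-(k+1)s/12}\|\phi\|+\sqrt s\,\|\nabla\phi\|\bigr)\|g\| .$$
Take $s=k^{-1/2}$ and use the first assertion. ∎

### No flux through an edge

Put $\phi_m=(1-\operatorname{dist}(\cdot,V_m)/h)_+$. Both $\phi_m-\mathbf 1_{V_m}$ and $\nabla\phi_m$ vanish $\mu$-a.e. outside $\{b\le h\}$. So (C3) gives
$$\|\phi_m-\mathbf 1_{V_m}\|^2\lesssim h,\qquad\|\nabla\phi_m\|^2\lesssim1/h . \tag{5.6}$$

The next lemma is a quantitative renormalization property, in the spirit of DiPerna and Lions [10]. The main point is that a log-concave background cannot cancel a jump of $\rho$.

**Lemma 5.2.** *For each $m$ there is $g_m:\mathbb R^p\to[0,1]$ such that $\|g_m(Y)-\mathbf 1_{V_m}(X)\|^2\lesssim h$ and, for every polynomial field $F$,*
$$|\mathbb E\,g_m(Y)Z_F|\lesssim h^{1/6}N(F)^{1/2}.$$

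*Proof.* Let $\nu=\mu_{h^2}=e^{-\Lambda}dy$ and $\varrho=Q\rho\in[1/A,A]$. The law of $Y$ is $\varrho\nu$. Extend $\rho|_{V_m}$ to an $A$-Lipschitz function $\rho_m:\mathbb R^p\to[1/A,A]$. Compare $\rho$ with $\sum_m\rho_m\phi_m$, and use (5.3) and (5.6). This gives
$$\|\rho(X)-\varrho(Y)\|^2\lesssim h,\qquad\|\nabla\varrho\|\lesssim h^{-1/2}. \tag{5.7}$$

*Step 1: the function $g_m$.* Put $d_m=\min(A\operatorname{dist}(\cdot,V_m),1)$ and
$$\psi_m=|\rho-\rho_m|+d_m,\qquad\Psi_m=|\varrho-Q\rho_m|+Qd_m .$$
Then $\psi_m=0$ on $V_m$. On $V\setminus V_m$ we have $\psi_m\ge\varepsilon$: if $d_m<1$, then (C2) gives $|\rho-\rho_m|\ge\varepsilon-d_m$. By (5.3) and (5.7), $\|\Psi_m(Y)-\psi_m(X)\|^2\lesssim h$.

Let $g_m=\varphi(\Psi_m)$, where $\varphi$ equals 1 on $[0,\varepsilon/3]$, equals 0 on $[2\varepsilon/3,\infty)$, and is linear in between. Let $E_m=\{\varepsilon/3\le\Psi_m\le2\varepsilon/3\}$. Chebyshev's inequality gives the first assertion, and also $\mathbb P(Y\in E_m)\lesssim h$. For any field $H$, almost everywhere,
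$$|\langle H,\nabla g_m\rangle|\le\frac3\varepsilon\,\mathbf 1_{E_m}\bigl(|\langle H,\nabla\varrho\rangle|+2A|H|\bigr). \tag{5.8}$$

*Step 2: reduction to a bounded field.* The adjoints of $\nabla$ in $L^2(\nu)$ and in $L^2(\varrho\nu)$ are
$$D_0H=\langle\nabla\Lambda,H\rangle-\operatorname{div}H,\qquad DH=D_0H-\langle H,\nabla\varrho\rangle/\varrho .$$
Gaussian integration by parts gives $\mathbb E\,g(Y)Z_F=\mathbb E\langle\bar F,\nabla g\rangle(Y)$ for $g\in C_c^\infty$. Hence $\mathbb E[Z_F\mid Y]=D\bar F(Y)$. Assume $N(F)\le1$. Then (5.3) gives $\|\bar F\|+\|\nabla\bar F\|+\|D\bar F\|\lesssim1$.

Put $R=h^{-1/6}$, $\theta=(1+|\bar F|^2/R^2)^{-1/2}$ and $H=\theta\bar F$. Then $|H|\le\min(R,|\bar F|)$ and $|\nabla H|\le|\nabla\bar F|$. From $DH=\theta D\bar F-\langle\bar F,\nabla\theta\rangle$ we get
$$|DH-D\bar F|\le\min(1,|\bar F|/R)\bigl(|D\bar F|+|\nabla\bar F|\bigr).$$
Therefore
$$\|DH\|\lesssim1,\qquad\mathbb E|DH-D\bar F|\lesssim h^{1/6}. \tag{5.9}$$

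*Step 3: the background cannot cancel the jump.* Let $J=(H\cdot\nabla)H$ and $\mathcal B=\nabla^2\Lambda(H,H)+\operatorname{tr}\bigl((\nabla H)^2\bigr)$. Differentiation gives the pointwise identity
$$\langle H,\nabla D_0H\rangle=\mathcal B+D_0J .$$
Integrate it against $\nu$ and against $\varrho\nu$:
$$\int(D_0H)^2d\nu=\int\mathcal B\,d\nu,\qquad\int D_0H\cdot DH\,\varrho\,d\nu=\int\mathcal B\varrho\,d\nu+\int\langle J,\nabla\varrho\rangle\,d\nu .$$
Since $\Lambda$ is convex, $\mathcal B+|\nabla H|^2\ge0$. We also have $A\varrho\ge1$. Hence
$$\int(D_0H)^2d\nu\le A\int\bigl(\mathcal B+|\nabla H|^2\bigr)\varrho\,d\nu\lesssim\|D_0H\|\,\|DH\|+\|\nabla H\|^2+R\,\|\nabla H\|\,\|\nabla\varrho\| .$$
By (5.7) and (5.9), this yields $\|D_0H\|\lesssim h^{-1/3}$. As $\langle H,\nabla\varrho\rangle=\varrho(D_0H-DH)$, we also have $\|\langle H,\nabla\varrho\rangle\|\lesssim h^{-1/3}$.

Finally, (5.8), (5.9) and Cauchy–Schwarz give
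$$|\mathbb E\,g_mD\bar F|\le|\mathbb E\langle H,\nabla g_m\rangle|+\mathbb E|DH-D\bar F|\lesssim h^{1/2}h^{-1/3}+h^{1/6}. \qquad∎$$

### Small flux forces constancy on the cores

Let $\mathbb H$ be the completion of $C_c^\infty(\mathbb R^p)$ for the inner product $\langle\phi,\psi\rangle_{\mathbb H}=\int(\phi\psi+\langle\nabla\phi,\nabla\psi\rangle)d\mu$. Let $L\ge0$ be the self-adjoint operator of the form $\int|\nabla\phi|^2d\mu$ on $\mathbb H$. Log-concavity gives Bochner's estimate, recalled in the Appendix: for $\phi$ in the domain of $L$, with norms in $L^2(\mu)$,
$$\|\nabla\phi\|+\|\nabla^2\phi\|+\|L\phi\|\le3\|(1+L)\phi\| . \tag{5.10}$$

**Lemma 5.3.** *Let $g\in\mathcal P_k$, $u(x)=\mathbb E\,g(x+h\xi)$ and*
$$\tau=\sup\{\mathbb E\,g(Y)Z_F:\ F\in\mathcal P_k^p,\ N(F)\le1\}+h\|g(Y)\| .$$
*Let $c_m$ be the $P$-average of $u$ over $U_m$. Then, uniformly in $t\in(0,1]$,*
$$\sum_m\int_{U_m}(u-c_m)^2dP\lesssim t^{1/2}\|g(Y)\|^2+t^{-5/2}\tau^2 .$$

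*Proof. Step 1: fields of bounded cost.* Let $\chi$ be $(2/\ell)$-Lipschitz with $0\le\chi\le\min(1,2b/\ell)$, and let $\phi$ lie in the domain of $L$. For $\psi\in\mathbb H$,
$$\int\chi\langle\nabla\phi,\nabla\psi\rangle d\mu=\int\psi\,\bigl(\chi L\phi-\langle\nabla\chi,\nabla\phi\rangle\bigr)d\mu . \tag{5.11}$$

The function $\chi/\rho$ is Lipschitz on $V$ with constant $\lesssim1$. Within a cluster this follows from (C1). For $x,x'$ in different clusters it follows from $b(x),b(x')\le|x-x'|$.

Normalize $\|(1+L)\phi\|=1$ and put $F=(\chi/\rho)\nabla\phi$. By (5.10), $\|F\|+\|\nabla F\|\lesssim1$. Apply (5.11) to $\psi=\mathbb E\,g_0(\cdot+h\xi)$ for arbitrary $g_0\in C_c^\infty$. This shows that
$$\mathbb E[Z_F\mid Y]=\mathbb E\bigl[\rho^{-1}(\chi L\phi-\langle\nabla\chi,\nabla\phi\rangle)(X)\mid Y\bigr].$$
Together with (5.3), we get $N(F)\lesssim1$.

Lemma 5.1, applied to each coordinate, gives $F'\in\mathcal P_k^p$ with $\|F-F'\|\lesssim h^{5/2}$. Then $N(F')\lesssim1$ and $\|Z_{F-F'}\|\lesssim h^{3/2}$. Since $\mathbb E\,g(Y)Z_F=\int\langle F,\nabla u\rangle dP$, we conclude that
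$$\Bigl|\int\chi\langle\nabla\phi,\nabla u\rangle d\mu\Bigr|\lesssim\tau\,\|(1+L)\phi\| . \tag{5.12}$$

*Step 2: away from the edges, $u$ is close to a function of bounded energy.* Let $\chi_0=\min(1,2b/\ell)$. Define $r\in\mathbb H$ by
$$\langle r,\psi\rangle_{\mathbb H}=\int\chi_0\langle\nabla u,\nabla\psi\rangle d\mu,\qquad\psi\in\mathbb H .$$
Taking $\psi=(1+L)^{-1}r$ and using (5.12) gives $\|r\|\lesssim\tau$. The function $z=\chi_0u-r$ satisfies
$$\langle z,\psi\rangle_{\mathbb H}=\int u\bigl(\chi_0\psi+\langle\nabla\chi_0,\nabla\psi\rangle\bigr)d\mu .$$
Hence $\|z\|_{\mathbb H}\lesssim\|u\|$.

*Step 3: the energy on the cores is small.* Let $\phi=(1+tL)^{-1}z$. The spectral theorem gives
$$\|\nabla\phi\|\lesssim\|u\|,\qquad\|tL\phi\|\lesssim t^{1/2}\|u\|,\qquad\|(1+L)\phi\|\lesssim\|u\|/t .$$
On the open set $\{b>\ell/2\}$ we have $u=\phi+tL\phi+r$. The function $\chi_1=\min(1,(2b/\ell-1)_+)$ vanishes outside this set. Apply (5.11) with $\psi=tL\phi+r=z-\phi+r\in\mathbb H$:
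$$\int\chi_1|\nabla\phi|^2d\mu=\int\chi_1\langle\nabla\phi,\nabla u\rangle d\mu-\int(tL\phi+r)\bigl(\chi_1L\phi-\langle\nabla\chi_1,\nabla\phi\rangle\bigr)d\mu .$$
Drop the non-positive term $-t\int\chi_1(L\phi)^2d\mu$. By (5.12) and the bounds above, the rest is $\lesssim\tau\|u\|/t+t^{1/2}\|u\|^2$.

Since $\chi_1=1$ on the cores, (C4) applied to $\phi$ gives
$$\sum_m\int_{U_m}(u-c_m)^2dP\lesssim\tau\|u\|/t+t^{1/2}\|u\|^2+\|tL\phi+r\|^2 .$$
It remains to use $\tau\|u\|/t\le t^{1/2}\|u\|^2+t^{-5/2}\tau^2$ and $\|u\|\le\|g(Y)\|$. ∎

### From the population to the sample

Let $\mathcal Q$ be the space of polynomials in $(X,\xi)$ of degree at most $k+1$.

**Lemma 5.4.** *There is an event $\Omega$ of probability at least $1-\delta$ on which the following hold.*

*(a) For all $q,q'\in\mathcal Q$ and all $U\in\{\mathbb R^p,U_1,\dots,U_M\}$,*
$$\bigl|\langle q,\mathbf 1_U(X)q'\rangle_n-\mathbb E\,qq'\mathbf 1_U(X)\bigr|\le h^3\|q\|\,\|q'\| .$$

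*(b) For all $F\in\mathcal P_k^p$, $\ N(F)/2\le\widehat N(F)\le2N(F)$.*

*Proof.* Under a log-concave law, a polynomial of degree $d$ satisfies $\|q\|_{L^4}\le C^d\|q\|_{L^2}$ [8, Theorem 7]. Hence $\mathbb Eq^4\le A^3C^k\|q\|^4$ on $\mathcal Q$. Also $\dim\mathcal Q\le(3p)^{k+1}$.

In an orthonormal basis of $\mathcal Q$, the matrix of deviations in (a) thus has expected squared Frobenius norm at most $(3p)^{2k+2}A^3C^k/n$. Markov's inequality proves (a), because $(M+1)A^3/(h^6\delta)\le k$ and $n\ge(Cp)^{3k}$.

By (a), for $q\in\mathcal Q$, the quantity $\|(I-\Pi_Y)q\|_n^2$ differs by at most $h^3\|q\|^2$ from
$$\min_{g\in\mathcal P_k}\|q-g(Y)\|^2=\|q-\mathbb E[q\mid Y]\|^2+\min_{g\in\mathcal P_k}\|\mathbb E[q\mid Y]-g(Y)\|^2 .$$
By Lemma 5.1 for $\mu_{h^2}$, the last term is $\lesssim h^5\|\nabla\mathbb E[q\mid Y]\|^2$. Since $Z_F=\langle F(X),Y-X\rangle/h^2$ and $\|Z_F\|=\|F\|/h$, formula (5.2) gives
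$$\|\nabla\bar F\|\lesssim\|F\|/h,\qquad\|\nabla\mathbb E[Z_F\mid Y]\|\lesssim\|F\|/h^2 .$$
Apply these bounds to the coordinates of $F$ and to $Z_F$, writing $\|\Pi_YZ_F\|_n^2=\|Z_F\|_n^2-\|(I-\Pi_Y)Z_F\|_n^2$. The result is $|\widehat N(F)-N(F)|\lesssim h\|F\|^2\le hN(F)$, which proves (b). ∎

### Proof of Theorem 3.1

Take $M=1$, $U_1=V$ and $\varepsilon=\ell=1$, and replace $A$ by $\max(A,8)$. Conditions (C2) and (C3) hold trivially, and (C4) holds by Lemma 5.1. So the claim is a special case of Theorem 3.3, proved below. ∎

### Proof of Theorem 3.2

We use model (4.1) on the cube, with a random function $q$ whose values at the sample points are almost independent.

Choose $j$ disjoint blocks $x^{(1)},\dots,x^{(j)}$ of $d$ coordinates of $x'$. For $z\in\mathbb R^d$, let $\omega(z)=d^{-1/2}(\cos\pi z_a,\sin\pi z_a)_{a\le d}$. This is a unit vector in $\mathbb R^{2d}$. Let $\Gamma$ be a tensor of order $j$ with independent $\mathcal N(0,1)$ entries, and let $\Phi_0$ be the standard normal distribution function. Put
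$$H(x')=\langle\Gamma,\omega(x^{(1)})\otimes\dots\otimes\omega(x^{(j)})\rangle,\qquad q=\varepsilon\,\Phi_0(H).$$

*The function $q$ is Lipschitz.* For unit vectors, $|\otimes_au_a-\otimes_av_a|^2\le\sum_a|u_a-v_a|^2$. By the Sudakov–Fernique inequality, the injective norm of $\Gamma$ therefore has mean at most $j\sqrt{2d}$. With probability at least $9/10$ it is at most $10j\sqrt{2d}$. On this event
$$\operatorname{Lip}(H)\le10j\sqrt{2d}\cdot\pi\sqrt{j/d}\le45j^{3/2},\qquad\operatorname{Lip}(q)\le18\varepsilon j^{3/2}\le1 .$$
By Section 4, $\rho_q\mu$ then belongs to the class.

*The model with one cluster.* For each $x'$, the value $q(x')$ is uniform on $[0,\varepsilon]$. Hence $\rho_0=\mathbb E_\Gamma\rho_q$ is a 2-Lipschitz function of $x_1$. The law $\rho_0\mu$ belongs to the class with $M=1$.

*The two experiments are close.* In all these models the points $X_i'$ are i.i.d. uniform. Given them, $(H(X_i'))_i\sim\mathcal N(0,\Sigma)$, where $\Sigma_{ii}=1$ and $\mathbb E\,\Sigma_{il}^2=(2d)^{-j}$ for $i\ne l$. The first coordinates of the sample are obtained from this vector by a Markov kernel. The same kernel applied to $\mathcal N(0,I)$ gives a sample from $\rho_0\mu$.

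The total variation distance between the two Gaussian laws is at most $2|\Sigma-I|$, in the Frobenius norm. This follows from Pinsker's inequality when $|\Sigma-I|\le1/2$ and is trivial otherwise. So the mixture over $\Gamma$ is within $2n(2d)^{-j/2}\le1/20$ of the sample law under $\rho_0\mu$. After conditioning $\Gamma$ on the Lipschitz event, the distance is at most $3/20$.

*The risks.* Under $\rho_0\mu$ the risk is $1-\mathbb ES(\widehat W)$. Under $\rho_q\mu$ each cluster has mass at most $1/2$. Thus $\mathbb ES(W^*)\le3/4$, and the risk is at least $\mathbb ES(\widehat W)-3/4$. The first risk and the average of the second add up to at least $1/4-3/20=1/10$. ∎

### Proof of Theorem 3.3

*Step 1: the true clusters pass the test.* Let $v_m=(\mathbf 1_{V_m}(X_i))_i$, so that $T(W^*)=\sum_mT(v_m)$. The functions $\phi_m$ and $Q\phi_m$ are $(1/h)$-Lipschitz. By Lemma 5.1, (5.3) and (5.6), there are non-random $u,g\in\mathcal P_k$ with
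$$\|\mathbf 1_{V_m}(X)-u(X)\|^2+\|\mathbf 1_{V_m}(X)-g(Y)\|^2\lesssim h .$$
Then $\|g(Y)-g_m(Y)\|^2\lesssim h$. Since $\|\mathbb E[Z_F\mid Y]\|^2\le N(F)$, Lemma 5.2 gives $|\mathbb E\,g(Y)Z_F|\lesssim h^{1/6}N(F)^{1/2}$.

By Lemma 5.4, $\widehat\Phi(g(Y))\lesssim h^{1/6}$ on $\Omega$. As $\widehat\Phi\le\|\cdot\|_n$, on $\Omega$ we have
$$T(v_m)\lesssim h^{1/3}+\|v_m-u(X)\|_n^2+\|v_m-g(Y)\|_n^2 .$$
Therefore $\lambda\,\mathbb E[T(W^*)\mathbf 1_\Omega]\lesssim\lambda h^{1/3}=1/\lambda$, and so
$$\lambda\,\mathbb E[T(W^*)\mathbf 1_\Omega]\le\delta . \tag{5.13}$$

*Step 2: labels that pass the test are nearly constant on the cores.* Work on $\Omega$. Let $v\in\mathbb R^n$ be arbitrary, and write $\Pi_Yv=g(Y)$ and $\Pi_Xv=u'(X)$ with $g,u'\in\mathcal P_k$. Define $u$, $\tau$ and $c_m$ from $g$ as in Lemma 5.3. Lemma 5.4 gives
$$\|g(Y)\|\le2\|v\|_n,\qquad\tau^2\lesssim T(v)+h^2\|v\|_n^2 .$$
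Since $u(X)=\mathbb E[g(Y)\mid X]$,
$$\|g(Y)-u(X)\|\le\|g(Y)-u'(X)\|\le2\|\Pi_Yv-\Pi_Xv\|_n .$$
Using Lemma 5.4(a) once more, we get $\|v-u(X)\|_n^2\lesssim T(v)$.

Apply Lemma 5.3 with $t=\lambda^{-1/3}$. Transfer its conclusion to the sample by Lemma 5.4(a), noting that $c_m^2\le\|u\|^2/P(U_m)\lesssim\|u\|^2$. We obtain
$$\frac1n\sum_m\sum_{i:X_i\in U_m}(v_i-c_m)^2\le\gamma\bigl(\|v\|_n^2+\lambda T(v)\bigr) \tag{5.14}$$
with a non-random $\gamma\lesssim\lambda^{-1/6}$. In particular, $\gamma\le\delta/4$.

*Step 3: the weights.* Write $\widehat w_{ij}=\langle\mathbf v_i,\mathbf v_j\rangle$ with unit vectors $\mathbf v_i\in\mathbb R^n$. Split the error into its propagation and separation parts,
$$e_p=\frac1{n^2}\sum_{w^*_{ij}=1}(1-\widehat w_{ij}),\qquad e_s=\frac1{n^2}\sum_{w^*_{ij}=0}\widehat w_{ij}.$$
Let $\eta$ be the fraction of sample points outside the cores, so that $\mathbb E\eta\le2\delta$.

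Apply (5.14) to each coordinate of the vectors $\mathbf v_i$ and sum. The constants $c_m$ form vectors $\mathbf c_m$, and
$$1-\widehat w_{ij}=\tfrac12|\mathbf v_i-\mathbf v_j|^2\le|\mathbf v_i-\mathbf c_m|^2+|\mathbf v_j-\mathbf c_m|^2 .$$
Hence, on $\Omega$,
$$e_p\le2\eta+2\gamma\bigl(1+\lambda T(\widehat W)\bigr).$$
The matrix $W^*$ is feasible in (2.1), and $S(\widehat W)-S(W^*)=e_s-e_p$. So
$$e_s-e_p\le\lambda T(W^*)-\lambda T(\widehat W)+1/\lambda .$$
Add twice the first inequality to the second. Since $4\gamma\le\delta\le1$, on $\Omega$ we get
$$e(\widehat W)=e_s+e_p\le4\eta+\delta+\lambda T(W^*)+1/\lambda .$$
Outside $\Omega$ the error is at most 1. Taking expectations and using (5.13) gives $\mathbb E\,e(\widehat W)\le12\delta$. ∎

## 6 Conclusion

Clusters of general shape that are separated only by a faint hole or edge can be recovered in time polynomial in the dimension, without estimating the density. The exponent is bounded above and below by powers of $1/\varepsilon$.

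The result has three limits. The powers in the two bounds are far apart, and the constants in Section 2.2 are too large for practical use. Condition (C1) excludes completely empty holes. Condition (C0) excludes some log-concave backgrounds, in particular those with exponential tails; it enters only through Lemma 5.1.

## Appendix A. Technical proofs

**Growth bounds.** By (5.1) and (5.2), the mean of $\mu_{y,s}$ is 1-Lipschitz in $y$, and its centered moments are bounded uniformly in $y$. Let $g$ have polynomial growth. Every derivative in $(y,s)$ of $\Lambda_s$, or of $\int g\,d\mu_{y,s}$, is a polynomial in $y$, $1/s$ and the integrals of $x^\alpha$ and $g(x)x^\alpha$ against $\mu_{y,s}$. All these functions therefore grow at most polynomially in $y$, locally uniformly in $s>0$.

Since $\varrho\ge1/A$, the same holds for $\bar F=Q(\rho F)/\varrho$ when $F$ is a polynomial field, and for its truncation $H$. The density of $\mu_s$ decays at least exponentially. Hence we may differentiate under the integral sign, and no boundary terms arise. The same argument applies with $\mu_{s_0}$ in place of $\mu$.

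**Proof of (5.10).** The bounds on $\|\nabla\phi\|$ and $\|L\phi\|$ follow from the spectral theorem. For the Hessian it suffices, by density, to treat $\phi=(1+L)^{-1}f$ with $f\in C_c^\infty(\mathbb R^p)$.

Let $L_s$ be the corresponding operator for $\mu_s$, and put $\phi_s=(1+L_s)^{-1}f$. The potential $\Lambda_s$ is smooth and convex, with bounded Hessian. The Bakry–Émery gradient bound and the integrated Bochner formula [3, Chapter 3] give
$$|\phi_s|\le\sup|f|,\qquad|\nabla\phi_s|\le\sup|\nabla f|,\qquad\int|\nabla^2\phi_s|^2d\mu_s\le\int(L_s\phi_s)^2d\mu_s\le\int f^2d\mu_s .$$

As $s\to0$, the densities of $\mu_s$ converge to that of $\mu$, in $L^1$ and locally uniformly on $V$. Along a subsequence, $\phi_s$ converges locally uniformly and $\nabla\phi_s$ converges weak-$*$ in $L^\infty$. The limit is bounded and Lipschitz, and it solves the weak form of $(1+L)\phi=f$. So it equals $\phi$. Weak lower semicontinuity on compact subsets of $V$ gives $\int|\nabla^2\phi|^2d\mu\le\int f^2d\mu$. ∎
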